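\documentclass[10pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{cite}

\title{An element-by-element proof of the uniform exponential stability of a Mixed-FEM approximation for a class of anisotropic port-Hamiltonian systems.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\ev}{\boldsymbol{e}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\sv}{\boldsymbol{s}}
\newcommand{\fv}{\boldsymbol{f}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\tr}{\boldsymbol{t}_r}
\newcommand{\dd}{\,{\rm d}}

\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
Mora and Morris proved that a mixed finite element model of a class of boundary-damped port-Hamiltonian systems has an explicit decay rate independent of the mesh size, provided that the physical parameters satisfy a family of tridiagonal matrix inequalities. We give a short proof of this theorem with the same rate. The multiplier is one scalar weight per element, chosen so that the element estimates telescope without remainder. The argument needs only the differential inequality on the parameters that is assumed for the continuous system, and we show that the matrix inequalities imply it. Under this strictly weaker assumption, the decay bound known for the continuous system holds on every mesh, including coarse and nonuniform ones.
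\end{abstract}

\section{Introduction.}

A spatial discretization of an exponentially stable system can have a decay rate that tends to zero as the mesh is refined. This happens when standard finite differences or finite elements are applied to the wave equation with boundary damping \cite{Banks1991}. It matters in linear quadratic control, where convergence results for the approximate controllers rely on mesh-independent stability estimates \cite{Morris2020}.

Mixed finite elements avoid this loss for the wave equation \cite{Banks1991,DelRey2023}. For port-Hamiltonian systems with space-varying parameters, Mora and Morris obtained an explicit decay rate by the multiplier method \cite{Mora2023}. They then showed that a rate of the same form holds for a mixed finite element model on uniform meshes, if a tridiagonal matrix built from each parameter is positive semidefinite \cite[Theorem 2]{Mora2025}. Their discrete multiplier is a matrix that couples neighboring elements. Its analysis takes a list of commutation identities, a norm bound, a change of state variables and two separate summation formulas \cite[Lemmas 2--4 and Appendix]{Mora2025}.

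In one dimension the mixed method coincides with the box scheme and with the order-reduction scheme; see the discussion in \cite{Aydin2026}. For the wave equation with constant coefficients, Liu and Guo \cite{Liu2020} analyzed this scheme with a multiplier evaluated at the midpoint of each element, and observability on nonuniform meshes is studied in \cite{Ervedoza2010,Aydin2026}. Baruah, Danumjaya, Kumar and Pani \cite{Baruah2026} apply a midpoint multiplier to a scalar wave equation with a variable coefficient. They sum by parts products of three and four factors, and absorb the remainder on sufficiently fine uniform meshes, with a loss in the rate.

In this work we prove \cite[Theorem 2]{Mora2025} without matrix multipliers and without remainder terms. We discretize the functional of \cite{Mora2023} with one weight per element, as in \cite{Liu2020}, and add two observations. First, suppose that the parameters satisfy the continuous multiplier condition with constant $\delta$ (Assumption \ref{as:1} below). If the multiplier is evaluated at distance $\delta h/2$ from the right end of an element of length $h$, then the continuous multiplier inequality holds on that element with no error term (Lemma \ref{lem:element}). Second, the matrix hypothesis of \cite{Mora2025}, tested on a vector of zeros and ones, is a Riemann sum for that same condition (Section \ref{sec:param}). The passage from the multiplier inequality to exponential decay is classical \cite{Komornik1994}, and we include its proof. No result of the cited papers is assumed.

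\section{Anisotropic port-Hamiltonian systems.}\label{sec:PHS}

We follow the setting of \cite{Mora2025}, with zero control. Let $\ell=x_r-x_l$ and $m(x)=x-x_l$. Let $A\in\R^{n\times n}$ be invertible, let $K=K^\top>0$ be $n\times n$, and put
\[
P_1=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix},\qquad
\Theta(x)={\rm diag}\big(\theta^q_1(x),\dots,\theta^q_n(x),\theta^p_1(x),\dots,\theta^p_n(x)\big).
\]
The diagonal entries of $\Theta$ are called the parameters. They are positive and continuous on $[x_l,x_r]$, and $C^1$ on $(x_l,x_r)$. The co-energy variable $\ev=(\ev^q,\ev^p)\in\R^{2n}$ satisfies
\begin{equation}\label{eq:PDE}
\Theta^{-1}\partial_t\ev=P_1\partial_x\ev,\qquad \ev^p(x_l,t)=0,\qquad A^\top\ev^q(x_r,t)=-K\ev^p(x_r,t).
\end{equation}
The decay rates in \cite{Mora2023,Mora2025} are expressed through
\begin{equation}\label{eq:const}
\epsilon_0=\frac{\eta_\Theta}{\ell\mu_{P_1}},\qquad
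\epsilon_1=\frac{2\eta_K}{\ell\mu_\Psi},\qquad
\Psi=\begin{bmatrix}A^{-\top}K\\ I_n\end{bmatrix}^\top\Theta^{-1}(x_r)\begin{bmatrix}A^{-\top}K\\ I_n\end{bmatrix}.
\end{equation}
Here $\eta_\Theta$ is the least value taken by any parameter, $\mu_{P_1}$ is the spectral norm of $P_1^{-1}$, $\eta_K$ is the least eigenvalue of $K$, and $\mu_\Psi$ is the largest eigenvalue of $\Psi$.

\begin{assump}\label{as:1}
There is $\delta\in(0,1]$ such that every parameter $\theta$ satisfies $m\theta'\le(1-\delta)\theta$ on $(x_l,x_r)$.
\end{assump}

This is the non-strict form of \cite[Assumption 1]{Mora2025}. Under the strict form, the rate obtained for \eqref{eq:PDE} in \cite{Mora2023} is
\begin{equation}\label{eq:alpha}
\alpha=\frac{\delta\epsilon\epsilon_0}{\epsilon+\epsilon_0},\qquad 0<\epsilon\le\min\{\epsilon_0,\epsilon_1\}.
\end{equation}

\section{The Mixed-FEM model.}\label{sec:MFEM}

Take any partition $x_l=x_0<\dots<x_N=x_r$. Write $h_k=x_k-x_{k-1}$, $m_k=m(x_k)$, $\Theta_k=\Theta(x_k)$ and $\|\vv\|_k^2=\vv^\top\Theta_k^{-1}\vv$. The Euclidean norm is $|\vv|$.

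In the mixed method, $\ev$ is piecewise linear with nodal values $\ev_0(t),\dots,\ev_N(t)$, the matrix $\Theta$ is replaced by $\Theta_k$ on the element $(x_{k-1},x_k)$, and the test functions are piecewise constant. Integrating \eqref{eq:PDE} over each element gives
\begin{gather}
h_k\dot\zv_k=P_1(\ev_k-\ev_{k-1}),\qquad \zv_k:=\tfrac12\Theta_k^{-1}(\ev_k+\ev_{k-1}),\qquad k=1,\dots,N,\label{eq:model}\\
\ev_0^p=0,\qquad A^\top\ev_N^q=-K\ev_N^p.\label{eq:BC}
\end{gather}
The discrete energy is
\begin{equation}\label{eq:energy}
\Ha_d=\sum_{k=1}^N H_k,\qquad H_k=\frac{h_k}{2}\zv_k^\top\Theta_k\zv_k=\frac{h_k}{2}\Big\|\frac{\ev_k+\ev_{k-1}}2\Big\|_k^2 .
\end{equation}

\begin{remark}
For $h_k=h=\ell/N$, these are the model and the energy of \cite[(24), (27)]{Mora2025}, read row by row. To see this, eliminate $\ev_0^p$ and $\ev_N^q$ by \eqref{eq:BC}, and stack the other nodal values, component after component, into $\mathbf e^q,\mathbf e^p\in\R^{nN}$. Let $L$ be the $N\times N$ lower shift, $M=\frac12(I+L^\top)$, $D=I-L$, and let $\tr$ be the last unit vector. The stacked averages $\frac12(\ev_k+\ev_{k-1})$ and differences $P_1(\ev_k-\ev_{k-1})$ are, respectively,
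\[
\begin{bmatrix}I_n\otimes M&-\frac12A^{-\top}K\otimes\tr\tr^\top\\0&I_n\otimes M^\top\end{bmatrix}
\begin{bmatrix}\mathbf e^q\\\mathbf e^p\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}0&A\otimes D\\-A^\top\otimes D^\top&-K\otimes\tr\tr^\top\end{bmatrix}
\begin{bmatrix}\mathbf e^q\\\mathbf e^p\end{bmatrix}.
\]
These are the matrices of \cite{Mora2025}. The first is invertible, so on any partition the model is a linear ordinary differential equation with positive definite energy. The matrices are not used again.
\end{remark}

Since $P_1$ is symmetric, $\dot H_k=\frac12(\ev_k+\ev_{k-1})^\top P_1(\ev_k-\ev_{k-1})=\frac12\ev_k^\top P_1\ev_k-\frac12\ev_{k-1}^\top P_1\ev_{k-1}$. Summing over $k$ and using \eqref{eq:BC} and \eqref{eq:const}, we get
\begin{equation}\label{eq:diss}
\dot\Ha_d=-(\ev_N^p)^\top K\ev_N^p\le0,\qquad
\frac\ell2\|\ev_N\|_N^2=\frac\ell2(\ev_N^p)^\top\Psi\ev_N^p\le-\frac1{\epsilon_1}\dot\Ha_d .
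\end{equation}

\section{Uniform exponential stability}\label{sec:stab}

Define
\begin{equation}\label{eq:V}
V=\sum_{k=1}^N V_k,\qquad V_k=\frac{h_k}{2}\,w_k\,\zv_k^\top P_1^{-1}\zv_k,\qquad w_k=m_k-\frac{\delta h_k}{2}.
\end{equation}
We will check the two usual conditions of the multiplier method:
\[
\text{(C1)}\quad |V|\le\frac1{\epsilon_0}\Ha_d,\qquad\qquad
\text{(C2)}\quad \dot V\le-\delta\Ha_d-\frac1{\epsilon_1}\dot\Ha_d .
\]
The first lemma is the main step. The second is a standard argument, whose last part comes from the integral inequality in \cite[Theorem 8.1]{Komornik1994}.

\begin{lemma}\label{lem:element}
Under Assumption \ref{as:1}, every solution of \eqref{eq:model} satisfies
\begin{equation}\label{eq:element}
\dot V_k+\delta H_k\le\frac{m_k}{2}\|\ev_k\|_k^2-\frac{m_{k-1}}{2}\|\ev_{k-1}\|_{k-1}^2,\qquad k=1,\dots,N.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:model} and the convexity of $\|\cdot\|_k^2$,
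\[
\dot V_k=w_k\zv_k^\top(\ev_k-\ev_{k-1})=\frac{w_k}2\big(\|\ev_k\|_k^2-\|\ev_{k-1}\|_k^2\big),\qquad
H_k\le\frac{h_k}4\big(\|\ev_k\|_k^2+\|\ev_{k-1}\|_k^2\big).
\]
With our choice of $w_k$, these give
\[
\dot V_k+\delta H_k\le\frac{m_k}2\|\ev_k\|_k^2-\frac{m_k-\delta h_k}2\|\ev_{k-1}\|_k^2 .
\]
Assumption \ref{as:1} says that $m^{1-\delta}/\theta$ is nondecreasing for each parameter $\theta$. Hence, by the weighted arithmetic--geometric mean inequality,
\[
\frac{m_{k-1}}{\theta(x_{k-1})}\le\frac{m_{k-1}^{\delta}m_k^{1-\delta}}{\theta(x_k)}
\le\frac{\delta m_{k-1}+(1-\delta)m_k}{\theta(x_k)}=\frac{m_k-\delta h_k}{\theta(x_k)},
\]
where for $k=1$ the first inequality reads $0\le0$. So $m_{k-1}\|\ev_{k-1}\|_{k-1}^2\le(m_k-\delta h_k)\|\ev_{k-1}\|_k^2$, and \eqref{eq:element} follows.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $\delta>0$, and suppose that along a solution of \eqref{eq:model}--\eqref{eq:BC} some $C^1$ function $V(t)$ satisfies {\rm(C1)} and {\rm(C2)}. Then, for all $\epsilon$ and $\alpha$ as in \eqref{eq:alpha},
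\begin{equation}\label{eq:decay}
\Ha_d(t)\le C\exp(-\alpha t)\,\Ha_d(0),\qquad t\ge0,
\end{equation}
with $C=\exp(1)$. If $\epsilon<\epsilon_0$, one may also take $C=(\epsilon_0+\epsilon)/(\epsilon_0-\epsilon)$.
\end{lemma}

\begin{proof}
Put $F=V+\Ha_d/\epsilon$. From (C1), (C2) and $\dot\Ha_d\le0$,
\[
0\le\Big(\frac1\epsilon-\frac1{\epsilon_0}\Big)\Ha_d\le F\le\Big(\frac1\epsilon+\frac1{\epsilon_0}\Big)\Ha_d=\frac\delta\alpha\Ha_d,
\qquad \dot F\le-\delta\Ha_d\le-\alpha F .
\]
Thus $F(t)\le\frac\delta\alpha\exp(-\alpha t)\Ha_d(0)$, which gives the second value of $C$. For the first value, which also covers $\epsilon=\epsilon_0$, recall that $\Ha_d$ is nonincreasing. This settles $t\le1/\alpha$, and for $t>1/\alpha$ it gives
\[
\frac\delta\alpha\Ha_d(t)\le\delta\int_{t-1/\alpha}^t\Ha_d(s)\dd s\le F(t-1/\alpha)\le\frac\delta\alpha\exp(1-\alpha t)\Ha_d(0).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
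Let Assumption \ref{as:1} hold. On every partition of $[x_l,x_r]$, every solution of \eqref{eq:model}--\eqref{eq:BC} satisfies \eqref{eq:decay} with $\alpha=\dfrac{\delta\epsilon\epsilon_0}{\epsilon+\epsilon_0}$, for each $\epsilon\in(0,\min\{\epsilon_0,\epsilon_1\}]$.
\end{theorem}

\begin{proof}
Since $0\le w_k\le\ell$, we have $|V_k|\le\frac{h_k}2\ell\mu_{P_1}|\zv_k|^2\le H_k/\epsilon_0$, which gives (C1). The sum of \eqref{eq:element} over $k$ telescopes to $\dot V+\delta\Ha_d\le\frac\ell2\|\ev_N\|_N^2$, because $m_0=0$ and $m_N=\ell$. With \eqref{eq:diss} this gives (C2), and Lemma \ref{lem:decay} applies.
\end{proof}

\subsection{Physical parameters: the matrix condition.}\label{sec:param}

Consider the uniform partition with $N$ elements and a parameter $\theta$, and write $\theta_k=\theta(x_k)$. Let $\widetilde\Theta={\rm diag}(\theta_1,\dots,\theta_N)$, and let $O$ be the symmetric tridiagonal matrix with zero diagonal and $O_{k,k+1}=\frac k2(\theta_{k+1}-\theta_k)$. The hypothesis used in \cite{Mora2025} is $\widetilde\Theta-O\ge\delta^d\widetilde\Theta$, that is,
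\begin{equation}\label{eq:matrix}
\sum_{k=1}^{N-1}k(\theta_{k+1}-\theta_k)f_kf_{k+1}\le(1-\delta^d)\sum_{k=1}^N\theta_kf_k^2\qquad\text{for all }\fv\in\R^N.
\end{equation}

\begin{theorem}[{Mora and Morris \cite[Theorem 2]{Mora2025}}]\label{thm:MM}
Suppose that there is $\delta^d>0$, independent of $N$, such that every parameter satisfies \eqref{eq:matrix} for all $N$, or just for infinitely many $N$. Then, for every $N$ and each $\epsilon\in(0,\min\{\epsilon_0,\epsilon_1\}]$, the energy $\Ha_d$ satisfies \eqref{eq:decay} with the rate $\alpha^d=\dfrac{\delta^d\epsilon\epsilon_0}{\epsilon+\epsilon_0}$.
\end{theorem}

\begin{proof}
Taking $\fv=(1,0,\dots,0)$ shows that $\delta^d\le1$. Now fix $[a,b]\subset(x_l,x_r)$, and take $f_k=1$ if $x_k\in[a,b]$ and $f_k=0$ otherwise. Multiplied by $h=\ell/N$, inequality \eqref{eq:matrix} becomes
\[
\sum_{[x_k,x_{k+1}]\subset[a,b]}m(x_k)\big(\theta(x_{k+1})-\theta(x_k)\big)\le(1-\delta^d)\sum_{x_k\in[a,b]}h\,\theta(x_k).
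\]
Letting $N\to\infty$ gives $\int_a^bm\theta'\dd x\le(1-\delta^d)\int_a^b\theta\dd x$. The interval is arbitrary and the integrands are continuous, so Assumption \ref{as:1} holds with $\delta=\delta^d$. Now apply Theorem \ref{thm:main}.
\end{proof}

\subsection{Example: a decreasing parameter}

The hypothesis of Theorem \ref{thm:main} is strictly weaker than that of Theorem \ref{thm:MM}. On $[0,1]$, take $n=1$, $A=K=1$, and both parameters equal to $\theta(x)=\exp(-2x)$. Assumption \ref{as:1} holds with $\delta=1$, and $\epsilon_0=\epsilon_1=\exp(-2)$. Theorem \ref{thm:main} therefore gives the rate $\frac12\exp(-2)$ on every partition.

However, \eqref{eq:matrix} fails for all large $N$, even with $\delta^d=0$. Otherwise the preceding limit, taken with $f_k=(-1)^k$ on $[a,b]$, would give $-\int_a^bm\theta'\dd x\le\int_a^b\theta\dd x$. This is false for $[a,b]\subset(\frac12,1)$, where $-m\theta'=2x\theta>\theta$.

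In particular, the continuous assumption does not imply the matrix condition for large $N$, contrary to the statement of \cite[Theorem 3]{Mora2025}. The intended consequence of that statement, uniform decay under the continuous assumption, is true by Theorem \ref{thm:main}.

\section*{Appendix}

\subsection*{The matrix condition on a single mesh.}

This appendix is not needed for Theorems \ref{thm:main} and \ref{thm:MM}. The argument in \cite{Mora2025} also gives a bound on one mesh when \eqref{eq:matrix} is known for that mesh alone. For completeness we recover this as well. Here we use the functional of \cite[(31)]{Mora2025}, which can be differentiated directly once it is written in the variables $\zv_k$.

\begin{prop}
If every parameter satisfies \eqref{eq:matrix} for one $N$ and some $\delta^d>0$, then the bound of Theorem \ref{thm:MM} holds on the uniform partition with that $N$.
\end{prop}

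\begin{proof}
Put $\sv_k=\zv_k+\zv_{k+1}$ and $E_k=\zv_k^\top\Theta_k\zv_k$, and replace \eqref{eq:V} by
\[
V=\frac{h^2}8\sum_{k=1}^{N-1}k\,\sv_k^\top P_1^{-1}\sv_k+\frac{h\ell}4\zv_N^\top P_1^{-1}\zv_N .
\]
From $kh\le\ell$ and $|\sv_k|^2\le2|\zv_k|^2+2|\zv_{k+1}|^2$ we get $|V|\le\frac h2\ell\mu_{P_1}\sum_k|\zv_k|^2$, hence (C1). By \eqref{eq:model},
\[
h\dot\sv_k=2P_1(\Theta_{k+1}\zv_{k+1}-\Theta_k\zv_k),\qquad h\dot\zv_N=2P_1(\ev_N-\Theta_N\zv_N),
\]
and therefore
\[
\dot V=\frac h2\sum_{k=1}^{N-1}k(E_{k+1}-E_k)+\frac h2\sum_{k=1}^{N-1}k\,\zv_k^\top(\Theta_{k+1}-\Theta_k)\zv_{k+1}+\ell\big(\zv_N^\top\ev_N-E_N\big).
\]
The first term equals $\frac\ell2E_N-\Ha_d$. The second is at most $(1-\delta^d)\Ha_d$, by \eqref{eq:matrix} applied to each component. Since $2\zv_N^\top\ev_N\le E_N+\|\ev_N\|_N^2$, we obtain $\dot V\le-\delta^d\Ha_d+\frac\ell2\|\ev_N\|_N^2$. With \eqref{eq:diss} this gives (C2) for $\delta=\delta^d$, and Lemma \ref{lem:decay} applies.
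\end{proof}

\end{document}
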